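\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bth}{\bar{\theta}}
\newcommand{\tth}{\theta^{*}}
\newcommand{\Ltwo}[1]{\bigl\|#1\bigr\|_{L^2}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\gauss}{gauss}

\title{Sharp Approximation Thresholds for\\ Learning Linear Models from Aggregate Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multiple instance regression (MIR) and learning from label proportions (LLP), the learner receives \emph{bags} of $k$ feature-vectors and a single label for each bag. Fitting a linear model to such data is NP-hard even when a perfect fit exists. In this paper, we determine how good a fit can be found in polynomial time. For MIR with bag-labels in $[-1,1]$ and hidden instance-labels in $[-R,R]$, the best achievable squared loss is $1-\Theta\bigl(\frac{\ln k}{kR}\bigr)$. In particular, if the hidden labels are unrestricted, it is NP-hard to beat the zero regressor by any constant, already on bags of size two. For LLP, the largest fraction of bags that one can efficiently \emph{weakly satisfy} with a halfspace is $(2+o(1))\sqrt{\ln k/(\pi k)}$, where the previous guarantee was $\Omega(1/k)$. We then extend the approach to arbitrary aggregation rules. For every polyhedral step loss on bags and every noise level, including zero, a single algorithm based on means and covariances is optimal, in that any constant improvement on it is NP-hard.
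\end{abstract}

\section{Introduction}

A supervised learner is normally told the label of every training instance. When individual labels are private or expensive to measure, it may instead be given groups of instances, called \emph{bags}, each carrying one \emph{bag-label} computed from the hidden \emph{instance-labels}. It must still output a model that predicts on individual instances. Two standard versions of this task are (i) multiple instance regression (MIR), in which the bag-label equals the real label of one unidentified member of the bag, and (ii) learning from label proportions (LLP), in which the instance-labels are binary and the bag-label is the fraction of them that are positive.

Aggregation changes the computational nature of learning. If a linear regressor or a halfspace fits fully labeled data perfectly, it can be found by Gaussian elimination or linear programming. With bags of size two, both tasks become NP-hard. The learner must therefore settle for an approximate fit, and for both MIR and LLP the known guarantees are far from the known hardness bounds.

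We study the following question: given bags that some linear model fits well, what is the best fit that can be found in polynomial time? The answer turns out to be governed by two moments. Convex programming finds a mean and a covariance for the model which, on each bag, match those of a distribution over good predictions. One can then sample from the corresponding Gaussian. We show that doing better than this, after the best rescaling of the mean and the covariance, is NP-hard.

\paragraph{Outline} Section \ref{results} defines the problems and states our three theorems. Section \ref{algorithms} gives the algorithms for MIR and LLP, which rest on a common inequality for Gaussian maxima. Section \ref{hardness} constructs hard collections of bags and proves the matching lower bounds. Appendix \ref{app:proofs} proves the label cover lemma used there, and Appendix \ref{app:general} treats general bag losses.

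\subsection{Related Work}

Ray and Page \cite{RP01} introduced MIR and proved that exact linear fitting is NP-hard. Chauhan et al.\ \cite{CSABGR24} gave the first inapproximability bound. For bags of size two with labels in $[-1,1]$ that admit a perfect linear fit, they showed that it is NP-hard to get the squared loss below some absolute constant. The zero regressor has loss at most $1$, and the location of the true threshold between these two values was left undetermined.

Saket \cite{Saket21,Saket22} studied LLP for halfspaces. On satisfiable inputs, his algorithms match the label proportions of $2/5$ of the bags when the bag size is at most two, and of $1/12$ of them when it is at most three. He also proved that exceeding $1/k+o(1)$ is NP-hard for bags of size $k$, even with a function of constantly many halfspaces. For large bags he introduced the relaxed goal of weak satisfaction, and achieved it on an $\Omega(1/k)$ fraction of the bags \cite{Saket22}. We know of no earlier hardness bound for this goal that vanishes with $k$. Guruswami and Saket \cite{GS23} proved hardness results for LLP with Boolean formulas and parities.

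Our semidefinite programs split a moment matrix according to which instances account for the bag-label, a device taken from \cite{Saket22}. Our reductions use smooth label cover \cite{Khot02}, folding over the reals \cite{KS11} and the central limit theorem. This combination was used by Guruswami et al.\ \cite{GRSW16} and Bri\"et, Regev and Saket \cite{BRS17} to prove tight NP-hardness for particular geometric problems. Theorem \ref{thm:general} is an analogue for linear predictors of Raghavendra's theorem on constraint satisfaction \cite{Rag08}. Unlike that theorem, it does not use the Unique Games Conjecture and it covers perfectly satisfiable inputs.

\subsection{Our Results}\label{results}

The input consists of $m$ bags. Bag $b$ is given by a rational $k\times d$ matrix $X_b$, whose rows are its feature-vectors, together with its bag-label. Different instances may have the same feature-vector. A \emph{predictor} is an affine function $x\mapsto\theta^Tx+\theta_0$, and its predictions on bag $b$ form the vector $u_b=X_b\theta+\theta_0\one\in\reals^k$. In the hardness statements, all parameters other than $m$ and $d$ are fixed constants.

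\subsubsection{MIR, Squared loss}

\begin{definition}[MIR loss]
Given bag-labels $y_b\in[-1,1]$, the loss of a predictor is
\[
\frac1m\sum_{b=1}^m\ \min_{j\in[k]}\,(u_{b,j}-y_b)^2 .
\]
The input is \emph{$R$-realizable} if some predictor has loss zero and all its predictions lie in $[-R,R]$.
\end{definition}

\begin{theorem}\label{thm:mir}
There are absolute constants $c,C>0$ such that the following holds for all integers $k\ge2$ and $R\ge1$, on $R$-realizable inputs.
\begin{enumerate}
\item[(a)] A randomized algorithm, running in time polynomial in the input size, finds a predictor with expected loss at most $1-c\,\frac{\ln k}{kR}$.
\item[(b)] It is NP-hard to find a predictor with loss less than $1-C\,\frac{\ln k}{kR}$, even if all bag-labels are $\pm1$. For $k=2$, it is NP-hard to find one with loss less than $1-17/R$.
\end{enumerate}
\end{theorem}

Part (b) has content whenever the stated bound is positive. Taking $k=2$ and $R$ large raises the constant of \cite{CSABGR24} to $1-\epsilon$ for every $\epsilon>0$, which is optimal. Thus an efficient learner can be guaranteed a constant advantage over the zero regressor only if the labels it never sees are bounded, and the theorem gives that advantage up to a constant factor.

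\subsubsection{LLP, Weak satisfiability}

Here a predictor is used as a halfspace, which labels an instance $1$ if the prediction is positive and $0$ otherwise. A bag is \emph{monochromatic} if its label proportion is $0$ or $1$.

\begin{definition}[Weak satisfaction \cite{Saket22}]
A halfspace weakly satisfies a monochromatic bag if it labels all its instances correctly. It weakly satisfies any other bag if it \emph{splits} the bag, i.e., assigns both labels within it.
\end{definition}

\begin{theorem}\label{thm:llp}
Let $p_k=2\sqrt{\frac{\ln k}{\pi k}}$, and consider bags of size at most $k$ that are all weakly satisfied by some halfspace. The $o(1)$ terms below depend only on $k$.
\begin{enumerate}
\item[(a)] A randomized algorithm, running in time polynomial in the input size, finds a halfspace that weakly satisfies at least a $(1-o(1))\,p_k$ fraction of the bags in expectation.
\item[(b)] It is NP-hard to find a halfspace that weakly satisfies more than a $(1+o(1))\,p_k$ fraction. This holds even if every label proportion is $1/k$ and some halfspace matches all of them exactly.
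\end{enumerate}
\end{theorem}

This improves the $\Omega(1/k)$ guarantee of \cite{Saket22} by a factor of order $\sqrt{k\ln k}$ and identifies the leading constant.

\subsubsection{General bag losses}

We now allow any aggregation rule. Each possible bag-label is identified with the loss that it places on the vector of predictions.

\begin{definition}[Step loss]
A step loss is a rational-valued function $\ell:\reals^k\to[0,1]$ that attains the value $0$, is upper semicontinuous, and depends only on the signs (in $\{-,0,+\}$) of finitely many rational affine functions. For a finite set $\mathcal L$ of step losses, an $\mathcal L$-input assigns some $\ell_b\in\mathcal L$ to each bag. The loss of a predictor is then $\frac1m\sum_b\ell_b(u_b)$.
\end{definition}

Upper semicontinuity says that ties are counted against the learner. For halfspaces this is no restriction, since lowering $\theta_0$ slightly removes all ties and changes no label. Step losses therefore cover every rule for aggregating binary labels, including exact and weak LLP and multiple instance learning. They also cover rankings within a bag, and MIR with an error tolerance.

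Call a distribution \emph{rational} if it has finitely many outcomes and all its numerical data are rational. We write $\bar\mu$ and $\Sigma_\mu$ for the mean and covariance of a distribution $\mu$ on $\reals^k$.

\begin{definition}[Gaussian threshold]
A \emph{test} $T$ is a rational distribution over pairs $(\ell,\mu)$, where $\ell\in\mathcal L$ and $\mu$ is a rational distribution on $\reals^k$. Let
\begin{align*}
\err(T)&=\E_{(\ell,\mu)\sim T}\ \E_{z\sim\mu}\ \ell(z),\\
\gauss(T)&=\inf_{\lambda,\sigma,h\in\reals}\ \E_{(\ell,\mu)\sim T}\ \E_{g\sim\normal(0,\Sigma_\mu)}\ \ell(\lambda\bar\mu+\sigma g+h\one).
\end{align*}
The Gaussian threshold at noise level $\nu$ is $\tau(\nu)=\sup\{\gauss(T):\err(T)\le\nu\}$.
\end{definition}

\begin{theorem}\label{thm:general}
Fix $\mathcal L$, a rational $\nu\ge0$ and $\epsilon>0$. Consider $\mathcal L$-inputs on which some predictor has loss at most $\nu$.
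\begin{enumerate}
\item[(a)] A randomized polynomial time algorithm finds a predictor with expected loss at most $\tau(\nu)+\epsilon$.
\item[(b)] It is NP-hard to find a predictor with loss less than $\tau(\nu)-\epsilon$.
\end{enumerate}
\end{theorem}

As an example, take $k=1$ and the two classification losses. Give the positive label a mean-zero distribution that is positive with probability $1-\nu$, give the negative label its reflection, and weight the two equally. Then $\gauss(T)=1/2$, which recovers the hardness of agnostically learning halfspaces \cite{FGKP09,GR09}.

\section{Approximation analysis}\label{algorithms}

In our algorithms we append a coordinate equal to $1$ to every feature-vector, so that a predictor is just a vector $\theta$. We write $\|Y\|_{L^2}=(\E Y^2)^{1/2}$. We use the following standard facts about jointly Gaussian $g_1,\dots,g_k$ with variances at most $s^2$, the last two for centered variables:
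\begin{equation}\label{eq:gaussfacts}
\Var\bigl(\max_jg_j\bigr)\le s^2,\qquad \E\max_jg_j\le s\sqrt{2\ln k},\qquad \E\max_jg_j^2\le4s^2\ln(2k).
\end{equation}

The two semidefinite programs below have feasible points of polynomial bit length, because the promised predictor can be taken to solve a system of linear inequalities. We can therefore find positive semidefinite matrices that violate the linear constraints by an exponentially small amount $\delta$ \cite{GLS88}. This changes our estimates by at most $\poly(k,R)\sqrt\delta$, and we ignore it.

\subsection{The maximum of a moment-matching Gaussian}

Suppose that in every outcome of a random vector, some coordinate is far from a given one. We show that a Gaussian with the same second moments retains a $\sqrt{2\ln k/k}$ share of this spread. The proof uses greedy orthogonalization in the manner of Dvoretzky and Rogers \cite{DR50}, and a conditioning argument as in \cite{SS95}.

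\begin{lemma}\label{lem:max}
There are numbers $\kappa_k>0$ for $k\ge2$, with $\kappa_k=(1+o(1))\sqrt{2\ln k/k}$, such that the following holds. Let $Y$ be a random vector in $\reals^k$ with finite second moments, and let $g\sim\normal(0,\E[YY^T])$. Then for every $i\in[k]$,
\[
\E\max_jg_j\ \ge\ \kappa_k\,\Ltwo{\max_j|Y_j-Y_i|}.
\]
\end{lemma}

\begin{proof}
Replacing $Y$ by $Y-Y_i\one$ and $g$ by $g-g_i\one$ changes neither side, so assume $Y_i=g_i=0$. Let $w=\E\max_jg_j$. For every $j$,
\begin{equation}\label{eq:single}
w\ge\E\max(0,g_j)=\|Y_j\|_{L^2}/\sqrt{2\pi}.
\end{equation}
Hence $\E\max_jY_j^2\le2\pi kw^2$, which gives a positive constant for every $k$. It remains to treat large $k$.

Let $r=\lceil k/\ln^2k\rceil$. Choose indices $j_1,\dots,j_r$ in turn, so that $Y_{j_l}$ is as far as possible in $L^2$ from the span of the earlier choices. These distances are nonincreasing. Let $\Delta$ be the last one, and let $F$ be the span of $Y_{j_1},\dots,Y_{j_r}$. Write $Y_j=Y_j'+Y_j''$, where $Y_j'$ is the projection onto $F$. Then $\|Y''_j\|_{L^2}\le\Delta$ for all $j$. If $(f_l)$ is an orthonormal basis of $F$, the Cauchy--Schwarz inequality gives $|Y'_j|\le\|Y_j\|_{L^2}(\sum_lf_l^2)^{1/2}$ pointwise. Together with \eqref{eq:single}, this yields
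\begin{equation}\label{eq:split}
\Ltwo{\max_j|Y_j|}\le\sqrt{2\pi r}\,w+\sqrt k\,\Delta .
\end{equation}

We next bound $\Delta$, which we may assume is positive. The $g_j$ have the same inner products as the $Y_j$. So, conditioned on $g_{j_1},\dots,g_{j_{l-1}}$, the variable $g_{j_l}$ is Gaussian with standard deviation at least $\Delta$. Let $\Phi$ be the standard normal distribution function. For any $t\ge1$, a fixed interval of length $2t\Delta$ then contains all coordinates of $g$ with probability at most $\exp(-2r\Phi(-t))$.

Since $g_i=0$, the event $\max_jg_j-\min_jg_j\le(2t-1)\Delta$ forces all coordinates into one of the intervals $[-n\Delta,(2t-n)\Delta]$, for an integer $0\le n\le2t$. Its probability is thus at most $(2t+1)\exp(-2r\Phi(-t))$. For $t=\sqrt{2\ln r-4\ln\ln r}$ we have $r\Phi(-t)=\Theta(\ln^{3/2}r)$, so this probability is $o(1)$. Therefore
\[
2w=\E\bigl[\max_jg_j-\min_jg_j\bigr]\ge(2-o(1))\sqrt{2\ln k}\ \Delta .
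\]
Since $\sqrt r=o(\sqrt{k/\ln k})$, the right side of \eqref{eq:split} is at most $(1+o(1))\,w\sqrt{k/(2\ln k)}$.
\end{proof}

\subsection{MIR, Squared loss}

Fix an absolute constant $c_0\in(0,1]$ such that $\kappa:=c_0\sqrt{\ln k/k}\le\kappa_k$ for all $k\ge2$. The algorithm is given in Figure \ref{algo:mir}. The matrix $N_b$ plays the role of the second moment of the residuals $u_b-y_b\one$.

\begin{figure}[!htb]
\begin{mdframed}
\small
\textbf{Input:} An $R$-realizable collection of bags $(X_b,y_b)$, and the bound $R$.\\
\textbf{Steps:}
\begin{enumerate}
\item Find $\bth$, $\Theta\succeq\bth\bth^T$ and $k\times k$ matrices $N_{b,j}\succeq0$ as follows. With
\[
a_b=X_b\bth,\qquad G_b=X_b\Theta X_b^T,\qquad N_b=G_b-y_b(a_b\one^T+\one a_b^T)+y_b^2\one\one^T,
\]
require $N_b=\sum_{j=1}^kN_{b,j}$, $\ (N_{b,j})_{jj}=0$ and $(G_b)_{jj}\le R^2$ for all $b$ and $j$.
\item Sample $g\sim\normal(0,\Theta)$.
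\item Output $\theta=\sigma\bigl(\frac\kappa2\bth+g\bigr)$, where $\sigma=\frac{\kappa}{8R}$.
\end{enumerate}
\end{mdframed}
\caption{Rounding algorithm for MIR}\label{algo:mir}
\end{figure}

\begin{proof}(of Theorem \ref{thm:mir}(a))
The program is feasible. If $\tth$ is the promised predictor, take $\bth=\tth$ and $\Theta=\tth{\tth}^T$, and put all of $N_b$ on one index $j$ whose prediction equals $y_b$.

Fix a bag and drop the subscript $b$. Negating both $X$ and $y$ affects neither the constraints nor the loss, so assume $y\ge0$. Let $\Delta=\max_j\sqrt{N_{jj}}$, attained at $j=i$. For a random vector $u$ with mean $a$ and second moment $G$, we have $N_{jj}=\E(u_j-y)^2$. It follows that for all $j$,
\begin{equation}\label{eq:moments}
a_j\ge y-\Delta,\qquad |a_j|\le\sqrt{G_{jj}}\le\min(R,\,y+\Delta).
\end{equation}

Choose $J\in[k]$ uniformly and then $Y\sim\normal(0,kN_J)$. We have $\E[YY^T]=N$ and $Y_J=0$, so $\max_j|Y_j-Y_i|\ge|Y_i|$. By Lemma \ref{lem:max}, a centered Gaussian with covariance $N$ has expected maximum at least $\kappa\Delta$. The matrices $N$ and $G$ define the same quadratic form on $\one^\perp$, and the expected maximum of a centered Gaussian depends only on the differences of its coordinates. Hence $\E\max_j(Xg)_j\ge\kappa\Delta$.

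Let $H=\max_j(X\theta)_j$. By \eqref{eq:gaussfacts} and \eqref{eq:moments},
\begin{align*}
\E H&\ge\sigma\Bigl(\frac\kappa2(y-\Delta)+\kappa\Delta\Bigr)=\frac{\sigma\kappa}{2}(y+\Delta),\\
\E H&\le\sigma R\Bigl(\frac\kappa2+\sqrt{2\ln k}\Bigr)\le\frac18\Bigl(\frac{\ln k}{2k}+\frac{\sqrt2\,\ln k}{\sqrt k}\Bigr)\le\frac14,\\
\Var H&\le\sigma^2\min(R,\,y+\Delta)^2\le\min\Bigl(\frac1{64},\ \frac{\sigma\kappa}{8}(y+\Delta)\Bigr).
\end{align*}
The expected loss on the bag is at most $\E(H-y)^2=(y-\E H)^2+\Var H$. If $y<1/2$, this is at most $1/4+1/64$. If $y\ge1/2$, then $(y-\E H)^2\le y^2-y\,\E H\le1-\frac12\E H$, so the expected loss is at most
\[
1-\frac{\sigma\kappa}{8}(y+\Delta)\le1-\frac{\kappa^2}{128R}.
\]
Averaging over the bags proves the claim with $c=c_0^2/128$.
\end{proof}

\subsection{LLP, Weak satisfiability}

We pad smaller bags to size $k$ by repeating an instance, which does not affect weak satisfaction. The algorithm is given in Figure \ref{algo:llp}.

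\begin{figure}[!htb]
\begin{mdframed}
\small
\textbf{Input:} A weakly satisfiable collection of bags.\\
\textbf{Steps:}
\begin{enumerate}
\item By linear programming, find a halfspace that labels all monochromatic bags correctly.
\item Find $\Theta\succeq0$ and $k\times k$ matrices $N_{b,j}\succeq0$ such that, for every non-monochromatic bag $b$, the matrix $G_b=X_b\Theta X_b^T$ has diagonal entries at least $1$ and
\[
G_b=\sum_{j=2}^kN_{b,j},\qquad (N_{b,j})_{1j}\le0\quad(j=2,\dots,k).
\]
\item Sample $\theta\sim\normal(0,\Theta)$. Output the better of $\theta$ and the halfspace from Step 1.
\end{enumerate}
\end{mdframed}
\caption{Rounding algorithm for weak LLP}\label{algo:llp}
\end{figure}

\begin{proof}(of Theorem \ref{thm:llp}(a))
After shifting and scaling, the promised halfspace $\tth$ has all predictions at least $1$ in absolute value. Then $\Theta=\tth{\tth}^T$ is feasible, with all of $G_b$ placed on an index $j$ whose label differs from that of instance $1$.

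Fix a non-monochromatic bag, drop the subscript $b$, and let $g=X\theta\sim\normal(0,G)$. If some $g_j$ has correlation at most $1/2$ with $g_1$, their signs differ with probability at least $1/3$, which is enough for large $k$. Otherwise, multiply coordinate $j$ by $\sqrt{G_{11}}/G_{1j}\in(0,2]$, and rescale the matrices $N_j$ accordingly. This preserves the signs of $g$ and the displayed constraints, and makes $G_{1j}=1$ for all $j$. Now $g_1$ is standard normal and is independent of $g-g_1\one$.

Choose $J\in\{2,\dots,k\}$ uniformly and then $Y\sim\normal(0,(k-1)N_J)$. Then $\E[YY^T]=G$, and
\[
\E\max_j(Y_j-Y_1)^2\ge\E(Y_J-Y_1)^2=\sum_{j=2}^k\bigl((N_j)_{11}+(N_j)_{jj}-2(N_j)_{1j}\bigr)\ge G_{11}=1 .
\]
Let $H=\max_j(g_j-g_1)\ge0$. Lemma \ref{lem:max} gives $\E H\ge\kappa_k$. As in \eqref{eq:single}, each $g_j-g_1$ has variance at most $2\pi(\E H)^2$, so \eqref{eq:gaussfacts} gives $\E H^2\le(1+2\pi)(\E H)^2$. The variable $H'=\kappa_kH/\E H$ therefore satisfies
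\[
0\le H'\le H,\qquad \E H'=\kappa_k,\qquad \E H'^2\le8\kappa_k^2 .
\]

The bag is split with $g_1\le0$ exactly when $-H<g_1\le0$, and by symmetry it is split with $g_1>0$ equally often. For $t\ge0$ we have $e^{-t^2/2}\ge1-t$, and hence $\Phi(t)-\frac12\ge(t-t^2/2)/\sqrt{2\pi}$. Thus
\[
\prob[\text{split}]=2\,\E\Bigl[\Phi(H)-\frac12\Bigr]\ge2\,\E\Bigl[\Phi(H')-\frac12\Bigr]\ge\sqrt{\frac2\pi}\,(\kappa_k-4\kappa_k^2)=(1-o(1))\,p_k .
\]
If at least a $p_k$ fraction of the bags are monochromatic, the halfspace from Step 1 suffices. Otherwise $\theta$ weakly satisfies at least a $(1-p_k)(1-o(1))\,p_k$ fraction in expectation.
\end{proof}

\section{Hardness analysis}\label{hardness}

\subsection{A random bag construction}

Our reductions start from the following gap problem, whose hardness is proved in Appendix \ref{app:proofs}.

\begin{lemma}\label{lem:gap}
For every $\epsilon>0$ there is an integer $M$ such that, given rational $M\times d$ matrices $(A_v)_{v\in V}$, it is NP-hard to distinguish between the following cases.
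\begin{itemize}
\item YES: for some $\theta$, every $A_v\theta$ is a standard basis vector.
\item NO: for every $\theta$, all but an $\epsilon$ fraction of $v\in V$ satisfy $\|A_v\theta\|_\infty\le\epsilon\|A_v\theta\|_2$.
\end{itemize}
\end{lemma}

For $v\in V$ and a rational distribution $\mu$ on $\reals^k$, define the random bag
\[
X^{v,\mu}=ZA_v,\qquad\text{where $Z\in\reals^{k\times M}$ has independent columns drawn from $\mu$.}
\]
The matrix $Z$ has constantly many outcomes, with fixed rational probabilities. Each distribution over bags used below can therefore be written out as an unweighted input of polynomial size.

We say that a random vector $S$ is \emph{$\delta$-close} to $g$ if $|\prob[S\in K]-\prob[g\in K]|\le\delta$ for every convex Borel set $K$, and the two can be coupled so that $\E\|S-g\|_2^2\le\delta^2$.

\begin{proposition}\label{prop:bags}
Fix $\delta>0$ and finitely many rational distributions $\mu$. If $\epsilon$ in Lemma \ref{lem:gap} is small enough, the following holds.
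\begin{itemize}
\item In the YES case, there is a $\theta$ with $X^{v,\mu}\theta\sim\mu$ for all $v$ and $\mu$.
\item In the NO case, for every $\theta$, all but a $\delta$ fraction of $v$ are \emph{regular} in the following sense. There are $\lambda,\sigma\in\reals$, not depending on $\mu$, such that $X^{v,\mu}\theta$ is distributed as $\lambda\bar\mu+\sigma S_\mu$, where $S_\mu$ is $\delta$-close to $\normal(0,\Sigma_\mu)$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $\alpha=A_v\theta$, so that $X^{v,\mu}\theta=\sum_i\alpha_iz_i$ with independent $z_i\sim\mu$. The YES case is immediate. In the NO case, take $\epsilon\le\delta$ and consider any $v$ with $\|\alpha\|_\infty\le\epsilon\|\alpha\|_2$. Put $\lambda=\sum_i\alpha_i$ and $\sigma=\|\alpha\|_2$. If $\sigma=0$, we may take $S_\mu$ to be exactly Gaussian. Otherwise let $S_\mu=\sum_i(\alpha_i/\sigma)(z_i-\bar\mu)$, which has covariance $\Sigma_\mu$.

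Bentkus \cite{Bentkus05} proved that if independent centered vectors $\xi_i\in\reals^r$ have a sum with identity covariance, then the probability that this sum lies in a convex set is within $O(r^{1/4})\sum_i\E\|\xi_i\|_2^3$ of the Gaussian probability. We apply this in the range of $\Sigma_\mu$. Since $\sum_i|\alpha_i/\sigma|^3\le\epsilon$, the error is $O_\mu(\epsilon)$.

For the coupling, take any sequence of such vectors $\alpha$ with $\epsilon\to0$. Along it, $S_\mu$ converges weakly to $\normal(0,\Sigma_\mu)$ and has the same second moments, so it converges in $2$-Wasserstein distance. Hence this distance is at most $\delta$ for all such $\alpha$ once $\epsilon$ is small enough.
\end{proof}

The hard bags for both problems are tight clusters around a widely varying centroid. We take $\mu$ to be the law of $z=\varphi e_J+\chi\one$, where $J\in[k]$ is uniform and independent of the random scalars $(\varphi,\chi)$. In the decomposition
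\[
z=(\chi+\varphi/k)\one+\varphi(e_J-\one/k),
\]
the second term has mean zero given $(\varphi,\chi)$. So $\bar\mu$ is a multiple of $\one$, and $g\sim\normal(0,\Sigma_\mu)$ can be written as
\begin{equation}\label{eq:cluster}
g_j=s_0\gamma_0+s_1(\gamma_j-\bar\gamma),\qquad s_0^2=\Var(\chi+\varphi/k),\qquad s_1^2=\E[\varphi^2]/k .
\end{equation}
Here $\gamma_0,\dots,\gamma_k$ are independent standard normals and $\bar\gamma=\frac1k\sum_{j=1}^k\gamma_j$.

\subsection{MIR, Squared loss}

It is enough to treat the following two cases, in each of which we fix a rational number $\eta\le2/3$.
\begin{itemize}
\item \emph{Large bags:} $600\ln k/k\le2/3$. We take $\eta\in(512\ln k/k,\ 600\ln k/k]$.
\item \emph{Pairs:} $k=2$ and $R\ge4$. We take $\eta=2/3$.
\end{itemize}
We will prove hardness at loss $1-25\eta/R$. For pairs this gives the bound $1-17/R$, which is vacuous when $R<4$. The finitely many remaining values of $k$ follow from $k=2$ by repeating instances and enlarging $C$.

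Let $\xi$ be uniform on $\{0,1\}$, and let $\mu$ be the law of the vector with $z_J=1$ and all other coordinates equal to $-R\xi$. Thus $\varphi=1+R\xi$ and $\chi=-R\xi$. Since $kR\ge8$ in both cases, we have $\bar\mu=-\beta\one$ with
\begin{equation}\label{eq:params}
\beta=\frac R2\Bigl(1-\frac1k\Bigr)-\frac1k\ge\frac R8,\qquad s_0^2=\frac{R^2}{4}\Bigl(1-\frac1k\Bigr)^2\ge\frac{R^2}{16},\qquad s_1^2\le\frac{4R^2}{k}.
\end{equation}
The next lemma says that on these bags, noise can remove at most an $\eta$ share of the squared error.

\begin{lemma}\label{lem:noise}
If $\delta$ is small enough and $S$ is $\delta$-close to $g\sim\normal(0,\Sigma_\mu)$, then for all $h,\sigma\in\reals$,
\[
\E\min_j(h+\sigma S_j)^2\ge(1-\eta)h^2 .
\]
\end{lemma}

\begin{proof}
By the coupling, replacing $S$ with $g$ changes $\Ltwo{\min_j|h+\sigma S_j|}$ by at most $\delta|\sigma|$. It is therefore enough to find $\delta_0>0$, independent of $h$ and $\sigma$, such that
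\begin{equation}\label{eq:goal}
\Ltwo{\min_j|h+\sigma g_j|}\ge\sqrt{1-\eta}\,|h|+\delta_0|\sigma| .
\end{equation}
Let $W=h+\sigma s_0\gamma_0$, so that $\E W^2=h^2+\sigma^2s_0^2$.

For large bags, let $D=s_1\Ltwo{\max_j|\gamma_j-\bar\gamma|}$. By \eqref{eq:gaussfacts} and \eqref{eq:params}, $D^2\le8s_1^2\ln k\le512\,s_0^2\ln k/k<\eta s_0^2$. By the triangle and Cauchy--Schwarz inequalities, the left side of \eqref{eq:goal} is at least
\[
\sqrt{h^2+\sigma^2s_0^2}-D|\sigma|\ \ge\ \sqrt{1-\eta}\,|h|+(\sqrt\eta\,s_0-D)|\sigma| .
\]

For pairs, the two values $h+\sigma g_j$ are $W\pm\zeta$, where $\zeta$ is a centered Gaussian independent of $W$. Hence
\[
\E\min_j(h+\sigma g_j)^2=\E(|W|-|\zeta|)^2\ge\E W^2-2\sqrt{\tfrac2\pi}\,\|W\|_{L^2}\|\zeta\|_{L^2}+\E\zeta^2\ge\Bigl(1-\frac2\pi\Bigr)\E W^2 .
\]
By the Cauchy--Schwarz inequality, the square root of the right side is at least $\sqrt{1/3}\,|h|+\sqrt{2/3-2/\pi}\,s_0|\sigma|$.
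\end{proof}

\begin{proof}(of Theorem \ref{thm:mir}(b))
Let $\mu_0$ be the point mass at $\one$, and set
\[
\omega=\frac{1}{1+(1-\eta)\beta}\le\frac{24}{R}.
\]
To generate a bag, choose $v\in V$ and the bag-label $y\in\{-1,1\}$ uniformly. The feature matrix is $yX^{v,\mu}$ with probability $\omega$, and $yX^{v,\mu_0}$ otherwise.

In the YES case, the predictor from Proposition \ref{prop:bags} predicts $y$ on some instance of every bag, and all its predictions lie in $[-R,R]$. So the input is $R$-realizable.

In the NO case, fix a predictor $(\theta,\theta_0)$ and a regular $v$, with parameters $\lambda$ and $\sigma$. After multiplication by $y$, the residuals are $\lambda-1+y\theta_0$ on the bags of type $\mu_0$, and $-\lambda\beta-1+y\theta_0+\sigma(S_\mu)_j$ on the bags of type $\mu$. We apply Lemma \ref{lem:noise} and average over $y$, which only adds a nonnegative multiple of $\theta_0^2$. The loss conditioned on $v$ is then at least
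\begin{align*}
(1-\omega)(1-\lambda)^2+\omega(1-\eta)(1+\lambda\beta)^2&\ge(1-\omega)(1-2\lambda)+\omega(1-\eta)(1+2\lambda\beta)\\
&=1-\omega\eta,
\end{align*}
where the terms in $\lambda$ cancel because $1-\omega=\omega(1-\eta)\beta$. Every predictor thus has loss at least $(1-\delta)(1-\omega\eta)$, which is at least $1-25\eta/R$ for small $\delta$.
\end{proof}

\subsection{LLP, Weak satisfiability}

\begin{proof}(of Theorem \ref{thm:llp}(b))
Let $\xi=k$ with probability $1/k$, and $\xi=1$ otherwise. Let $\mu$ be the law of the vector with $z_J=\xi/k$ and all other coordinates equal to $-\xi$. Thus $\varphi=(1+1/k)\xi$ and $\chi=-\xi$. The bags are $X^{v,\mu}$ for uniform $v$, each with label proportion $1/k$. Every outcome of $\mu$ has exactly one positive coordinate, so in the YES case some halfspace matches all the proportions.

Since $\E\xi\le2$ and $\E\xi^2\ge k$, we have $\Var\xi\ge(1-4/k)\,\E\xi^2$. In \eqref{eq:cluster} this gives $s_1/s_0=(1+O(1/k))/\sqrt k$.

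In the NO case, fix a predictor and a regular $v$. As $\bar\mu$ is a multiple of $\one$, the predictions are distributed as $h\one+\sigma S_\mu$ for some $h$ and $\sigma$. If $\sigma=0$, the bag is never split. Otherwise, the unsplit outcomes form two disjoint convex sets, so replacing $S_\mu$ by $g$ changes the probability of a split by at most $2\delta$. Given $\gamma_1,\dots,\gamma_k$, the vector $h\one+\sigma g$ is split only if $\gamma_0$ falls in a certain interval of length $(s_1/s_0)(\max_{j\ge1}\gamma_j-\min_{j\ge1}\gamma_j)$. By \eqref{eq:gaussfacts}, this has probability at most
\[
\frac{1}{\sqrt{2\pi}}\cdot\frac{s_1}{s_0}\cdot2\sqrt{2\ln k}=(1+O(1/k))\,p_k .
\]
Every halfspace therefore splits at most a $(1+O(1/k))\,p_k+3\delta$ fraction of the bags. Taking $\delta=p_k/k$ completes the proof.
\end{proof}

\section{Conclusion}

We determined the polynomial time approximability of linear MIR, up to a constant factor in the advantage over the zero regressor, and that of weak LLP, up to a factor of $1+o(1)$. We also showed that for every step loss, the exact threshold is attained by Gaussian rounding of a moment relaxation.

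Some questions remain. We do not know the leading constant in Theorem \ref{thm:mir}, or a closed form for the weak LLP threshold at each fixed $k$. Our lower bounds concern affine predictors, and richer hypothesis classes may have different thresholds. It would also be useful to know which assumptions on the way bags are formed allow these bounds to be bypassed.

\appendix

\section{Missing Proofs}\label{app:proofs}

A smooth label cover instance consists of a regular graph $(V,E)$ and a map $\pi_{e,v}:[M]\to[M']$ for every edge $e$ and endpoint $v$. A labeling of the vertices by $[M]$ satisfies $e$ if the labels of its endpoints have the same image under the respective maps.

\begin{theorem}[\cite{GRSW16}; see also \cite{BRS17}]\label{thm:slc}
For every $\zeta>0$ there is an integer $t$ such that, for every $\eta>0$, there are $M$ and $M'$ for which it is NP-hard to distinguish fully satisfiable instances from those in which no labeling satisfies more than a $\zeta$ fraction of the edges. This holds for instances with the following properties.
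\begin{enumerate}
\item[(i)] For every $v$ and all $i\ne i'$, at most an $\eta$ fraction of the edges $e$ at $v$ have $\pi_{e,v}(i)=\pi_{e,v}(i')$.
\item[(ii)] Every preimage $\pi_{e,v}^{-1}(j)$ has at most $t$ elements.
\item[(iii)] Any $\epsilon$ fraction of the vertices spans at least an $\epsilon^2/2$ fraction of the edges.
\end{enumerate}
\end{theorem}

The decoding below follows \cite{BRS17}. We measure each coordinate against the norm of its own block, since a predictor may use very different scales at different vertices.

\begin{proof}(of Lemma \ref{lem:gap})
Apply Theorem \ref{thm:slc} with $\zeta<\epsilon^6/64$, and then choose $\eta$ so that $2\eta(16t^2/\epsilon^2)^2\le\epsilon^2/4$. Consider the subspace of all $(\alpha_v)_{v\in V}$, with $\alpha_v\in\reals^M$, such that
\begin{equation}\label{eq:fold}
\sum_{i\in\pi_{e,u}^{-1}(j)}\alpha_{u,i}=\sum_{i\in\pi_{e,v}^{-1}(j)}\alpha_{v,i}\qquad\text{for all } e=\{u,v\}\in E\text{ and }j\in[M'].
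\end{equation}
By Gaussian elimination we find rational matrices $A_v$ that parametrize this subspace as $\alpha_v=A_v\theta$. The indicator vectors of a satisfying labeling obey \eqref{eq:fold}, which gives the YES case.

Now suppose that for some $\theta$, more than an $\epsilon$ fraction of the vertices are \emph{peaked}, meaning that $\|\alpha_v\|_\infty>\epsilon\|\alpha_v\|_2$. For peaked $v$, define
\[
L_v=\Bigl\{i:|\alpha_{v,i}|\ge\frac\epsilon2\|\alpha_v\|_2\Bigr\},\qquad L'_v=\Bigl\{i:|\alpha_{v,i}|\ge\frac{\epsilon}{4t}\|\alpha_v\|_2\Bigr\}.
\]
Then $1\le|L_v|\le4/\epsilon^2$ and $|L'_v|\le16t^2/\epsilon^2$. Call an edge $e$ \emph{good} if each endpoint $v$ is peaked and $\pi_{e,v}$ is injective on $L'_v$. By (i), (iii) and the choice of $\eta$, at least an $\epsilon^2/4$ fraction of the edges are good.

Let $e=\{u,v\}$ be good, with $\|\alpha_u\|_2\ge\|\alpha_v\|_2$. Let $i\in L_u$ maximize $|\alpha_{u,i}|$, and put $j=\pi_{e,u}(i)$. No other element of $\pi_{e,u}^{-1}(j)$ lies in $L'_u$. By (ii), the left side of \eqref{eq:fold} is therefore at least $\frac34\epsilon\|\alpha_u\|_2\ge\frac34\epsilon\|\alpha_v\|_2$ in absolute value. On the right side, the terms outside $L'_v$ contribute at most $\frac14\epsilon\|\alpha_v\|_2$, and at most one term lies in $L'_v$. So such a term exists, and its index belongs to $L_v$.

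Give each peaked vertex $v$ a uniformly random label from $L_v$. Every good edge is satisfied with probability at least $(\epsilon^2/4)^2$. Some labeling thus satisfies at least an $\epsilon^6/64>\zeta$ fraction of the edges, which is impossible in the NO case.
\end{proof}

\section{Analysis for General Bag Losses}\label{app:general}

The \emph{cells} of a step loss are the sets on which the signs of all its defining affine functions are fixed. There are finitely many cells, each is convex, and the rational points are dense in each.

\subsection{Hardness}

\begin{proof}(of Theorem \ref{thm:general}(b))
Choose a test $T$ with $\err(T)\le\nu$ and $\gauss(T)\ge\tau(\nu)-\epsilon/2$. To generate a bag, choose $v$ uniformly and $(\ell,\mu)\sim T$, and output $X^{v,\mu}$ with the loss $\ell$. In the YES case of Proposition \ref{prop:bags}, some predictor has loss $\err(T)$.

In the NO case, fix $(\theta,\theta_0)$ and a regular $v$. The predictions are distributed as $\lambda\bar\mu+\sigma S_\mu+\theta_0\one$, with the same $\lambda$ and $\sigma$ for all $\mu$. The values of $S_\mu$ that place this vector in a given cell form a convex set. The loss conditioned on $v$ is therefore at least $\gauss(T)-O_{\mathcal L}(\delta)$. For small $\delta$, the overall loss is at least $\tau(\nu)-\epsilon$.
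\end{proof}

\subsection{Algorithm}

We again absorb the intercept into $\theta$, and write $e_0$ for its coordinate vector, so that $X_be_0=\one$. We may assume that $\epsilon$ is rational. Set $\nu'=(1+\epsilon/2)\nu$.

\begin{lemma}\label{lem:moments}
If some predictor has loss at most $\nu$, then in polynomial time we can find rational $\bth$ and $\Theta\succeq\bth\bth^T$ with the following property. There are rational distributions $\mu_b$, with mean $X_b\bth$ and second moment $X_b\Theta X_b^T$, such that $\frac1m\sum_b\E_{z\sim\mu_b}\ell_b(z)\le\nu'$.
\end{lemma}

\begin{proof}
Suppose first that $\nu>0$. Factor $X_b=P_bQ_b$ over the rationals, where $Q_b$ has full row rank $r_b\le k$. Let $K_b$ be the interior of
\[
\conv\bigl\{(z,zz^T,t):z\in\reals^{r_b},\ t\ge\ell_b(P_bz)\bigr\},
\]
where the middle component lives in the space of symmetric matrices. Let $F$ be the convex set of all $(\bth,\Theta,t_1,\dots,t_m)$ such that
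\[
\Theta\succeq\bth\bth^T,\qquad\frac1m\sum_bt_b\le\nu',\qquad(Q_b\bth,\ Q_b\Theta Q_b^T,\ t_b)\in K_b\quad\text{for all }b.
\]
The linear map in each of the last constraints is onto, because $Q_b$ has full row rank.

\emph{A rational point of $F$ suffices.} The rational generators of the convex hull above are dense among all its generators, so their convex hull contains the open set $K_b$. A rational point of $K_b$ is thus a rational convex combination of rational generators. The corresponding law of $P_bz$ is a distribution $\mu_b$ with the required moments and with expected loss at most $t_b$.

\emph{The set $F$ contains a ball.} There is a predictor $\tth$ of polynomial bit length that places every bag in the same cell as the promised predictor does. Choose $\rho=2^{-\poly}$ so that none of the nonzero defining signs changes within $\ell_\infty$-distance $\rho$ of $\tth$. For $\theta$ in this cube, all the signs are constant on the segment $(\tth,\theta]$. Upper semicontinuity then gives $\ell_b(X_b\theta)\le\ell_b(X_b\tth)$ for every $b$.

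Consider the points $\theta=\tth+\rho w$ for $w\in\{0\}\cup\{\pm e_i\}\cup\{e_i+e_j:i<j\}$. A quadratic polynomial that vanishes at all of them is zero, so their lifts $(\theta,\theta\theta^T)$ span a full-dimensional simplex. Take the product of its interior with the intervals
\[
\ell_b(X_b\tth)<t_b<\ell_b(X_b\tth)+\nu'-\nu .
\]
The image of this open set under the $b$-th linear map is an open subset of the $b$-th convex hull, so the set lies in $F$. It has a description of polynomial bit length. Hence $F$ contains a ball of radius $2^{-\poly}$ within distance $2^{\poly}$ of the origin.

\emph{Separation.} By Carath\'eodory's theorem, $K_b$ is defined by a first-order formula over the reals with a constant number of variables and polynomials, of constant degree, and with coefficients of polynomial bit length. In polynomial time we can therefore test membership and, for a point outside $K_b$, compute a unit separating vector to any polynomial number of bits \cite{BPR06}. Its pullback has norm at least $2^{-\poly}$, since the linear map is onto and has polynomial bit length. Separation for the remaining constraints is standard. The central-cut ellipsoid method \cite{GLS88} thus finds a rational point of $F$ in polynomial time.

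If $\nu=0$, we omit the variables $t_b$ and use the generators $(z,zz^T)$ with $\ell_b(P_bz)=0$. The three steps are otherwise unchanged.
\end{proof}

\begin{figure}[!htb]
\begin{mdframed}
\small
\textbf{Input:} Bags $(X_b,\ell_b)$ on which some predictor has loss at most $\nu$.\\
\textbf{Steps:}
\begin{enumerate}
\item Compute $\bth$ and $\Theta$ as in Lemma \ref{lem:moments}.
\item Sample $g\sim\normal(0,\Theta-\bth\bth^T)$.
\item Output the predictor of least loss among $\{\lambda\bth+\sigma g+he_0:\lambda,\sigma,h\in\reals\}$.
\end{enumerate}
\end{mdframed}
\caption{Rounding algorithm for step losses}\label{algo:general}
\end{figure}

\begin{proof}(of Theorem \ref{thm:general}(a))
We use the algorithm in Figure \ref{algo:general}. Step 3 takes polynomial time, since the loss is constant on each cell of an arrangement of $O(m)$ planes in $\reals^3$.

Let $T$ be uniform over the pairs $(\ell_b,\mu_b)$ from Lemma \ref{lem:moments}, so that $\err(T)\le\nu'$. We have $X_b\bth=\bar\mu_b$ and $X_bg\sim\normal(0,\Sigma_{\mu_b})$. The expectation of a minimum is at most the infimum of the expectations, so the expected loss of the output is at most $\gauss(T)$.

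Form a test $T'$ that follows $T$ with probability $1/(1+\epsilon/2)$, and otherwise uses a point mass at a rational zero of some loss. Then $\err(T')\le\nu$. Since losses are nonnegative,
\[
\gauss(T)\le(1+\epsilon/2)\gauss(T')\le\tau(\nu)+\epsilon/2 .
\]

It remains to carry out Step 2 with finite precision. A rational $LDL^T$ factorization writes $g=\sum_i\xi_iL_i$, where the $L_i$ are $O(d)$ rational vectors and the $\xi_i$ are independent scalar Gaussians. Replace each $\xi_i$ by a rational variable whose distribution function is uniformly within $\delta$ of its own. The slices of a convex set are intervals, so making these replacements one at a time changes the probability of any convex set by $O(d\delta)$. The expected loss for each fixed $(\lambda,\sigma,h)$ thus changes by $O_{\mathcal L}(d\delta)$, which is at most $\epsilon/2$ for a suitable $\delta=\Theta_{\mathcal L}(\epsilon/d)$.
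\end{proof}

\end{document}
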